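# STOCHASTIC APPROXIMATION AND SHARP LARGE DEVIATIONS: ESCAPE PROBABILITIES AND AN INTEGRAL TEST FOR SMOOTH ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An asymptotically exact formula is obtained for the probability that a stochastic approximation algorithm is outside a neighborhood $G$ of a stable point at some time after $N$. The dynamics and the boundary of $G$ are smooth. Both the mean dynamics and the averaged Jacobian are linearly stable. The noise is bounded, nondegenerate, uniformly recurrent and Markov, and it can be state dependent. The gains tend to zero and satisfy $|1/a_{n+1}-1/a_n|=O(a_n^\nu)$ for some $\nu>0$, which allows $n^{-\gamma}$ for $0<\gamma<1$, $c/\log n$, and non-monotone sequences.

An explicit sequence $h_n$ is constructed. Recurrent paths eventually stay in $G$ if and only if $\sum h_n<\infty$. In that case the escape probability is $(1+o(1))\sum_{n\ge N}h_n$, provided that the iterates remain in a compact part of the domain of attraction. For this class of algorithms, the formula replaces the logarithmic upper bound of Dupuis and Kushner.

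**Key Words:** Stochastic approximation, sharp large deviations, escape probability, state dependent noise, integral test

**AMS #** 60F10, 60F20, 62L20

## 1. INTRODUCTION

This paper determines, up to a factor $1+o(1)$, the probability of a late escape from a neighborhood of a stable point for the stochastic approximation (SA) algorithm

$$X_{n+1}=X_n+a_nb(X_n,\xi_n),\qquad X_n\in\mathbb R^d,\quad 0<a_n\to0. \tag{1.1}$$

Let $\theta$ be a stable point of the mean ODE $\dot x=\bar b(x)$, with domain of attraction $\Lambda$. Let $G\subset\Lambda$ be a compact neighborhood of $\theta$.

The main theorem of Dupuis and Kushner [1, Theorem 3.1] has two parts. The first is that $X_n\to\theta$ w.p.1, given a finite time large deviations upper bound, a recurrence condition, and

$$\sum_n\exp(-c/a_n)<\infty\quad\text{for all }c>0. \tag{1.2}$$

The second is that, for asymptotically nonincreasing gains,

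$$\limsup_N a_N\log P\{X_n\notin G,\text{ some }n\ge N\mid |X_N-\theta|\le\delta\}\le-\bar S^*. \tag{1.3}$$

Here $\bar S^*$ is the least action of a path that starts within $\delta$ of $\theta$ and leaves $G$.

This leaves open the actual size of the probability in (1.3). It also leaves open which gains eventually confine the iterates to a given $G$. Under the assumptions of Section 2, both matters are governed by a single sequence of the form

$$h_n=\text{const}\cdot a_n^{1-d/2}\int p(y)\,e^{-u_n(y)/a_n}\,dS(y).$$

The integral is over the part of $\partial G$ near the minima of the quasipotential $V$. The function $p$ is explicit, and $u_n$ is $V$ plus a correction for the variation of the gains.

Theorem 3.1 shows that recurrent paths eventually stay in $G$ if and only if $\sum h_n<\infty$. If the sum is finite and the iterates remain in a compact subset of $\Lambda$, then

$$P\{X_n\notin G,\text{ some }n\ge N\}=(1+o(1))\sum_{n\ge N}h_n. \tag{1.4}$$

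For slowly varying gains, such as $n^{-\gamma}$ with $\gamma<1/2$, the same formula holds with the conditioning used in (1.3). For the other gains considered, the conditional probability lies asymptotically between two tails of the same series.

The corrections in $u_n$ cannot be ignored. Suppose that $V$ has one nondegenerate minimum on $\partial G$ and that $a_n=a_1n^{-\gamma}$, $0<\gamma<1$. Then (1.4) is asymptotic to

$$\text{const}\cdot N^{1-3\gamma/2}\exp\Big(-\sum_{0\le j\le\gamma/(1-\gamma)}c_jN^{\gamma-j(1-\gamma)}\Big).$$

The formula obtained by treating the gain as locally constant is correct exactly when $\gamma<1/2$.

These conclusions need stronger hypotheses than those of [1]. We do not treat discontinuous dynamics, degenerate noise, projections, or the gain $a_n=c/n$. On the other hand, we assume neither (1.2) nor monotonicity of the gains. The noise can be discrete, and $\bar b$ need not be a gradient. The set $G$ need not be small or invariant, and the minima of $V$ on $\partial G$ can be degenerate. The smoothness of $V$ that we need is proved rather than assumed.

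The closest earlier results for vanishing gains are on the logarithmic scale. Korostelev [2] obtained two-sided bounds, with an arbitrarily small loss in the exponent, and an associated dichotomy for leaving a domain. Bounds of that type cannot decide the critical cases of Section 5.2. Necessary and sufficient conditions for local convergence appear in [3]. Finite time large deviations results are in [4], [5] and, for state dependent Markov noise, in [6]. Infinite horizon lock-in and concentration inequalities are in [7]–[9].

Prefactors are known for time homogeneous diffusions. See Day [10], the formal calculation of Bouchet and Reygner [11], and the theorem of Le Peutrec, Michel and Nectoux [12]. The use of a WKB density, a transport equation and time reversal comes from that literature. The boundary factor in $p$ is an overshoot correction of the kind used in sequential analysis [13]. The contribution here is to obtain exact asymptotics for a time inhomogeneous recursion with state dependent noise, over an infinite horizon.

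Section 2 gives the assumptions and defines $h_n$. In Section 3 the main theorem is deduced from two estimates, which are proved in Section 4. Section 5 treats particular gains. The appendices contain the regularity theory for $V$ and a coupling argument.

## 2. ASSUMPTIONS AND THE ESCAPE RATE

Put $Z_n=(X_n,\xi_{n-1})$, $\mathcal F_n=\sigma(Z_i,i\le n)$ and $t_n=\sum_{i<n}a_i$. The initial law is arbitrary. The letters $c,C$ denote positive constants that can change from line to line, and $O(a^\infty)$ means $O(a^k)$ for every $k$. A superscript $0$ on a set denotes its interior. We write $B_\delta=\{|x-\theta|\le\delta\}$.

**A2.1.** *The noise takes values in a compact metric space $M$ with a probability measure $\mu$, and*

$$P\{\xi_n\in d\eta\mid\mathcal F_n\}=q(\xi_{n-1},\eta)\,e^{g(X_n,\xi_{n-1},\eta)}\mu(d\eta).$$

*The kernel $q\ge0$ is bounded and measurable, and one of its iterates is bounded away from zero. The functions $b$ and $g$ are measurable and $C^\infty$ in $x$. They and each of their $x$-derivatives are bounded for $x$ in bounded sets.*

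**The H-Functional.** The kernel $q(\xi,\eta)\exp[g(x,\xi,\eta)+\langle\alpha,b(x,\eta)\rangle]$ has an iterate that lies between two positive constants. By the Perron–Frobenius theory for such kernels (see [14]), it has a simple dominant eigenvalue $e^{H(x,\alpha)}$, separated from the rest of the spectrum. Its right and left eigenfunctions $r(x,\alpha,\cdot)$ and $\hat r(x,\alpha,\cdot)$ are bounded above and away from zero. Normalize them by $\int\hat r\,d\mu=\int\hat rr\,d\mu=1$.

By the perturbation theory of a simple eigenvalue, $H,r,\hat r$ are smooth in $(x,\alpha)$, the last two in the supremum norm. Also, $H$ is convex in $\alpha$, and

$$H(x,0)=0,\qquad H_\alpha=\int b\,\hat r\,r\,d\mu,\qquad \bar b(x):=H_\alpha(x,0).$$

Let $L(x,\cdot)$ be the Legendre transform of $H(x,\cdot)$.

**A2.2.** *$\bar b(\theta)=0$, and all eigenvalues of the matrices*

$$A=\bar b_x(\theta),\qquad A_0=\int b_x(\theta,\eta)\,\hat r(\theta,0,\eta)\,\mu(d\eta)$$

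*have negative real parts.*

**A2.3.** *$G\subset\Lambda$ is the closure of a bounded connected open set that contains $\theta$ and has a $C^\infty$ boundary. For $x\in G$, the matrix $H_{\alpha\alpha}(x,\cdot)$ is positive definite and the set $\{\alpha:H(x,\alpha)\le0\}$ is bounded.*

**A2.4.** *$a_n\to0$, and $|a_{n+1}^{-1}-a_n^{-1}|\le Ca_n^\nu$ for some $\nu>0$.*

Let $\mathbf n$ be the outward unit normal to $\partial G$. Let $\mathrm{sd}(x)$ be the signed distance to $\partial G$, positive outside $G$. By continuity and convexity, $G$ has an open neighborhood $G_1$, with compact closure in $\Lambda$, with the following property. For $x\in G_1$, the sets $\{H(x,\cdot)\le0\}$ lie inside a fixed ball on which $H_{\alpha\alpha}\ge c\,\mathrm{Id}$.

**Example 1.** If the $\xi_n$ are i.i.d., the conditions on $H$ in A2.3 say that $0$ is interior to the convex hull of the support of $b(x,\xi_n)$. The support can be finite. A2.1 also covers finite irreducible aperiodic chains whose transition probabilities are smooth in $x$ and have a fixed pattern of zeros.

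**Example 2.** A2.4 holds for $a_n=a_1n^{-\gamma}$, $0<\gamma<1$, with $\nu=(1-\gamma)/\gamma$. It holds with every $\nu$ for $c/\log n$ and for $(2+\sin\log n)/\log n$. In general it implies

$$a_{n+1}/a_n=1+O(a_n^{1+\nu}),\qquad |a_n^{-\nu}-a_k^{-\nu}|\le C|t_n-t_k|. \tag{2.1}$$

In particular $t_n\to\infty$.

**Remark on $A_0$.** If $g$ does not depend on $x$, then $A_0=A$. In the state dependent case, the condition on $A_0$ takes the place of a nonlattice condition. It is used only in Appendix 2.

**The Quasipotential.** We use the geometric form of the action [15]. Put

$$\sigma(x,\beta)=\sup\{\langle\alpha,\beta\rangle:H(x,\alpha)\le0\},$$

so that $0\le\sigma\le L$. The *cost* of a Lipschitz path is $\int\sigma(x,\dot x)\,dt$. Let $V(x)$ be the infimum of the costs of paths from $\theta$ to $x$, and set

$$V^*=\inf_{\partial G}V,\qquad \mathcal Y=\{y\in\partial G:V(y)=V^*\}.$$

Let $\Sigma>0$ solve $A\Sigma+\Sigma A'+H_{\alpha\alpha}(\theta,0)=0$. The next lemma is proved in Appendix 1.

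**Lemma 2.1.** *Assume A2.1 to A2.3. Then $0<V^*<\infty$, and $\mathcal Y$ is compact and nonempty. There is an open set $\Omega$, with $\mathcal Y\cup\{\theta\}\subset\Omega\subset G_1$, such that:*

(i) *$V\in C^\infty(\Omega)$ and $H(x,V_x)=0$ there. Both $V$ and $V_x$ vanish only at $\theta$, and $V_{xx}(\theta)=\Sigma^{-1}$.*

(ii) *Let $v(x)=H_\alpha(x,V_x(x))$. The flow $\varphi_s$ of $\dot x=-v(x)$ maps $\Omega$ into itself for $s\ge0$. As $s\to\infty$, $\varphi_s-\theta\to0$ exponentially, in each $C^k$ norm on compact sets.*

(iii) *For $y\in\mathcal Y$, $V_x(y)$ is a positive multiple of $\mathbf n(y)$, $\langle v(y),\mathbf n(y)\rangle>0$, and $\varphi_sy\in G^0$ for $s>0$.*

**The Correction for Non-Constant Gains.** Let $u_n\in C^\infty(\Omega)$ vanish at $\theta$ together with its gradient, and put $U_n=u_n/a_n$. Call $\{u_n\}$ an *admissible phase* if, for some $0<\kappa\le\min(1,\nu)$ and in each $C^k$ norm on compact sets,

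$$u_n-V=O(a_n^\nu),\qquad u_{n+1}-u_n=O(a_n^{1+\nu}), \tag{2.2}$$

$$U_{n+1}-U_n+H(x,\nabla u_n)=O(a_n^{1+\kappa}). \tag{2.3}$$

**Lemma 2.2.** *Under A2.1 to A2.4 an admissible phase exists. If $\nu>1$, one can take $u_n=V$.*

**Proof.** Let $\omega(t)=a_n^{-1}\log(a_n/a_{n+1})$ on $[t_n,t_{n+1})$, and let $\omega(t)=0$ for $t<0$. Put $a(t)=a_0\exp(-\int_0^t\omega)$. Then $a(t_n)=a_n$ and $\omega(t)=O(a(t)^\nu)$. Since $\omega(t)\to0$, we have $a(t-s)\le C_\varepsilon e^{\varepsilon s}a(t)$ for all $s\ge0$ and $\varepsilon>0$.

Define $\psi_0=0$ and

$$\mathcal N[\psi]=\omega(V+\psi)+H(x,V_x+\psi_x)-\langle v,\psi_x\rangle,\qquad \psi_{j+1}(t,x)=-\int_0^\infty\mathcal N[\psi_j](t-s,\varphi_sx)\,ds.$$

Then $(\partial_t+v\cdot\nabla)\psi_{j+1}=-\mathcal N[\psi_j]$ for almost all $t$. By Lemma 2.1(ii), the integration preserves second order vanishing at $\theta$. For such functions it also preserves bounds $O(a(t)^\lambda)$, $\lambda>0$, in all $C^k$ norms on compact sets.

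The last two terms of $\mathcal N[\psi]$ together are of second order in $\psi_x$. Set $\mathcal N[\psi_{-1}]=0$. Induction gives

$$\mathcal N[\psi_j]-\mathcal N[\psi_{j-1}]=O(a(t)^{(j+1)\nu}),\qquad \psi_{j+1}-\psi_j=O(a(t)^{(j+1)\nu}).$$

Take $J=\lfloor1/\nu\rfloor$ and $u=V+\psi_J$. Then $u-V$ and $\partial_tu$ are $O(a(t)^\nu)$, and

$$a\,\partial_t(u/a)+H(x,u_x)=\mathcal N[\psi_J]-\mathcal N[\psi_{J-1}]=O(a^{(J+1)\nu}).$$

Put $u_n=u(t_n,\cdot)$, which satisfies (2.2). Divide the last equation by $a(t)$ and integrate over $[t_n,t_{n+1}]$. Since $(J+1)\nu>1$, this gives (2.3). □

**The Escape Rate.** Fix any admissible phase. For $x\in\Omega$, with $b=b(x,\eta)$, define

$$\Xi(x,\xi,\eta)=g(x,\xi,\eta)+\langle V_x(x),b\rangle+\log\hat r(x,V_x(x),\xi),$$

$$Q^x(\eta,d\xi)=\frac{q(\xi,\eta)\,e^{\Xi(x,\xi,\eta)}}{\hat r(x,V_x(x),\eta)}\,\mu(d\xi).$$

The Markov kernel $Q^x$ describes the tilted noise run backwards. Its invariant law is $\pi^x=\hat rr\mu$, evaluated at $\alpha=V_x(x)$, and $\int b\,d\pi^x=v(x)$. Put

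$$f(x,\xi,\eta)=\tfrac12\langle b,V_{xx}b\rangle-\operatorname{tr}b_x-\langle\Xi_x,b\rangle,\qquad \bar f(x)=\iint f\,Q^x(\eta,d\xi)\,\pi^x(d\eta),$$

$$\Theta(x)=\int_0^\infty[\bar f(\varphi_sx)-\bar f(\theta)]\,ds.$$

Thus $\langle\Theta_x,v\rangle=\bar f-\bar f(\theta)$. It will turn out that $\bar f(\theta)=0$.

Let $\mathcal Y_1$ be a compact neighborhood of $\mathcal Y$ in $\partial G\cap\Omega$ on which $\lambda(y)=\langle V_x,\mathbf n\rangle$ and $\langle v,\mathbf n\rangle$ are positive. For $y\in\mathcal Y_1$, let $P^y$ be the law of a chain $\eta_1,\eta_2,\dots$ with kernel $Q^y$ and initial law $\hat r(y,V_x(y),\cdot)\mu$. Define

$$\zeta_i=\sum_{j=1}^i\langle\mathbf n(y),b(y,\eta_j)\rangle,\qquad p(y)=e^{\Theta(y)}\int_0^\infty e^{-\lambda(y)s}P^y\{\zeta_i>s\text{ for all }i\ge1\}\,ds.$$

Finally, put

$$h_n=\frac{a_n^{1-d/2}}{\sqrt{(2\pi)^d\det\Sigma}}\int_{\mathcal Y_1}p(y)\,e^{-U_n(y)}\,dS(y),\qquad R_N=\sum_{n\ge N}h_n. \tag{2.4}$$

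Here $dS$ is surface measure, or counting measure if $d=1$.

We show after Lemma 4.1 that $p$ is continuous and positive. With $U_n^*=\min_{\mathcal Y_1}U_n$, it then follows from (2.2) that, for large $n$,

$$h_{n+1}/h_n=1+O(a_n^\nu),\qquad a_n\log h_n\to-V^*,\qquad h_n\ge a_n^Ce^{-U_n^*}. \tag{2.5}$$

For the last bound, integrate over a ball of radius $a_n$ about a minimizer.

## 3. THE BASIC ESCAPE THEOREM

Assume A2.1 to A2.4 from now on, and take $\theta=0$ in the lemmas and proofs. Fix a compact set $D$ with $G\subset D\subset\Lambda$, a compact neighborhood $D_1\subset\Lambda$ of $D$, and $\delta>0$ with $B_\delta\subset G^0$. Constants can depend on these choices. The following two lemmas are proved in Section 4.

**Lemma 3.1.** *There are functions $w_n(z)$, $z=(x,\xi)$, defined for large $n$ and for $x$ within unit distance of $D_1$, and a constant $C_0$, such that*

$$c\,e^{c|x|^2/a_n}\le w_n(z)\le Ce^{C|x|^2/a_n}, \tag{3.1}$$

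$$E[w_{n+1}(Z_{n+1})\mid Z_n=z]\le(1-a_n)w_n(z)+C_0a_n\quad\text{if }x\in D_1, \tag{3.2}$$

$$w_n(z)\ge a_n^C/h_n\quad\text{if }\mathrm{sd}(x)\ge-a_n. \tag{3.3}$$

*Moreover, let the process start in a given compact subset of $\Lambda$ at a sufficiently late time. Then with probability at least $1/2$ it reaches a state with $X_k\in G$ and $w_k(Z_k)\le2C_0$.*

We abbreviate $w_k(Z_k)$ to $w_k$. Let $m=m_n$ be the largest index with $t_n-t_m\ge\log^5(1/a_n)$. By (2.1),

$$m_n\to\infty,\qquad \max_{m\le k\le n}|a_k/a_n-1|\to0,\qquad n-m=O\big(a_n^{-1}\log^5(1/a_n)\big).$$

**Lemma 3.2.** *Let $B_\delta\subset D_k\subset D$ be Borel sets. Start the process at time $m=m_n$ with a law on $D_m\times M$ for which $Ew_m\le2C_0$, and put*

$$P_n=P\{X_k\in D_k\text{ for }m\le k<n,\ X_n\notin G\}.$$

*There are constants $C,T$, and for each $\varepsilon>0$ an integer $I$, such that the following hold for large $n$, uniformly in the sets and the initial law.*

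(i) *$P_n\le Ch_n$.*

(ii) *If $D_k\subset G$ for $n-I\le k<n$, then $P_n\le(1+\varepsilon)h_n$.*

(iii) *If $D_k\supset G$ whenever $t_n-t_k\le T$, then $P_n\ge(1-\varepsilon)h_n$.*

**Theorem 3.1.** *Assume A2.1 to A2.4.*

(a) *If $\sum h_n=\infty$, then w.p.1, $X_n\notin G$ infinitely often. If $\sum h_n<\infty$, then almost every path that visits some compact subset of $\Lambda$ infinitely often lies in $G$ for all large $n$.*

(b) *Let $\sum h_n<\infty$. Fix $n_0$ and a compact $D$ with $G\subset D\subset\Lambda$. Put $E_N=\{X_k\in D,\ n_0\le k\le N\}$, and suppose that $E_\infty=\bigcap_NE_N$ has positive probability. Then*

$$P\{X_n\notin G,\text{ some }n\ge N\mid E_N\}=(1+o(1))R_N. \tag{3.4}$$

(c) *In the setting of* (b), *let $B_\delta\subset G^0$. There is a $T<\infty$ such that, with $N'=\min\{n:t_n>t_N+T\}$,*

$$(1-o(1))R_{N'}\le P\{X_n\notin G,\text{ some }n\ge N\mid E_N,\ |X_N-\theta|\le\delta\}\le(1+o(1))R_N. \tag{3.5}$$

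*If $\nu>1$, this probability is $(1+o(1))R_N$.*

**Remarks.** If the iterates are confined to a compact subset of $\Lambda$, the conditioning on $E_N$ can be dropped. Then (3.5) concerns exactly the probability in (1.3).

Suppose also, as in [1], that (1.2) holds and that $\sup_{n\ge N}a_n/a_N\to1$. For large $n$, (2.5) gives $h_n\le e^{-(V^*-2\varepsilon)/a_n}e^{-\varepsilon/a_n}$, while $R_{N'}\ge h_{N'}$. Hence the left side of (1.3) is a limit and equals $-V^*$.

This is strictly smaller than $-\bar S^*$. Indeed, under A2.4 the action in [1] is $\int L\,dt$, and $L(x,\dot x)=dV(x)/dt$ along $\dot x=v(x)$. So $\bar S^*\le V^*-V(\varphi_sy)<V^*$ whenever $y\in\mathcal Y$ and $\varphi_sy\in B_\delta$. The difference arises because $\bar S^*$ refers to the worst starting point in $B_\delta$.

Part (a), applied to small balls, shows that (1.2) is necessary as well as sufficient for the convergence of recurrent paths in the present setting. Compare [2], [3].

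**Proof.** (i) *Conditioning preserves the moment bound.* Let $j$ be large. Let $E'_j\in\mathcal F_j$ be an event of positive probability on which $X_j\in D$, and suppose that $E[w_j\mid E'_j]\le2C_0$. Given sets $B_\delta\subset D_k\subset D$, put $E'_k=E'_j\cap\{X_i\in D_i,\ j<i\le k\}$. We claim that, for all $k\ge j$,

$$E[w_k\mid E'_k]\le2C_0,\qquad P(E'_{k+1}\mid E'_k)\ge1-e^{-c/a_k}. \tag{3.6}$$

If the first inequality holds at $k$, then (3.2) gives $E[w_{k+1}\mid E'_k]\le2C_0(1-a_k/2)$. The second inequality follows from (3.1) and Markov's inequality. Since $e^{-c/a_k}\le a_k/2$, the first inequality then holds at $k+1$.

When $m_n>j$, Lemma 3.2 applies to the process conditioned on $E'_{m_n}$. By (3.6), $P(E'_{n-1}\mid E'_{m_n})\to1$ uniformly. Therefore the three conclusions of that lemma also hold for

$$\hat h_n=P\{X_n\notin G\mid E'_{n-1}\}.$$

(ii) *The moment bound is eventually attained.* By (3.2),

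$$E[w_{k+1};E_{k+1}]\le(1-a_k)E[w_k;E_k]+C_0a_kP(E_k).$$

Since $\sum a_k=\infty$, we get $\limsup E[w_k;E_k]\le C_0P(E_\infty)$. If $P(E_\infty)>0$, we can thus take $E'_j=E_j$ in (i), for a fixed large $j$.

(iii) *Proof of* (b) *and* (c). Take $D_k=D$ for $k<N$ and $D_k=G$ for $k>N$. Take $D_N=G$ for (b) and $D_N=B_\delta$ for (c). The probability of an escape after $N$, given $E'_N$, is

$$1-\prod_{n>N}(1-\hat h_n)=(1+o(1))\sum_{n>N}\hat h_n,$$

because the sum is at most $CR_N\to0$.

We have $\hat h_n\le Ch_n$ always, and $\hat h_n\le(1+\varepsilon)h_n$ for $n\ge N+I$. We have $\hat h_n\ge(1-\varepsilon)h_n$ for all $n>N$ in case (b), and for $n\ge N'$ in case (c). Also, $P\{X_N\notin G\mid E_N\}\le Ch_N$. Since $h_{n+1}/h_n\to1$, any fixed number of initial terms of $R_N$ contributes $o(R_N)$. This proves (3.4) and (3.5).

If $\nu>1$, then (2.5) gives $h_n/h_N\to1$ uniformly for $0\le t_n-t_N\le T'$, for each fixed $T'$. Hence $\limsup(R_N-R_{N'})/R_N\le T/T'$. Letting $T'\to\infty$ gives $R_{N'}/R_N\to1$.

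(iv) *Proof of* (a). Take $D=D_k=G$. Suppose that $\sum h_n=\infty$ and that $P(E_\infty)>0$ for some $n_0$. By (i) and (ii), $\hat h_n\ge h_n/2$ for large $n$. This forces $P(E_\infty)=0$, a contradiction.

Now let $\sum h_n<\infty$. Start the process at a late time $j$ from a state with $x\in G$ and $w_j\le2C_0$. By (i), its probability of ever leaving $G$ is at most

$$\sum_{n>j:\ m_n\le j}e^{-c/a_n}+CR_j.$$

The first sum has at most $a_j^{-2}$ terms, and $a_n/a_j\to1$ uniformly in them. So the bound tends to zero.

Let $\mathcal G$ be the event that $X_n\in G$ eventually. By the last part of Lemma 3.1, $P(\mathcal G\mid\mathcal F_j)\ge1/3$ whenever $j$ is large and $X_j$ is in a given compact subset of $\Lambda$. Since $P(\mathcal G\mid\mathcal F_j)\to1_{\mathcal G}$ w.p.1, the event $\mathcal G$ occurs on almost every path that visits this subset infinitely often. Exhaust $\Lambda$ by countably many compact sets to finish. □

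## 4. PROOFS OF LEMMAS 3.1 AND 3.2

### 4.1. Averaging

The first estimate uses the Poisson equation, as in [16].

**Lemma 4.1.** *For $y$ in a compact set, let $Q^y$ be any Markov kernels on $M$ that are Lipschitz in $y$ in total variation and have a fixed iterate bounded below by $c\mu$. Let $\psi(y,\eta)$ be bounded and Lipschitz in $y$, with invariant mean $\bar\psi(y)$. The Lipschitz bounds are to be uniform in $\eta$.*

*Let $(Y_i,\eta_i)$ be adapted. Suppose that, until a stopping time $\tau$, $Y_i$ is in the compact set, $|Y_{i+1}-Y_i|\le\varrho$, and the conditional law of $\eta_{i+1}$ is within $\varrho$ of $Q^{Y_i}(\eta_i,\cdot)$. Then for each $\varepsilon>0$ there are $c,C$ such that, for small $\varrho$ and all $j,k$,*

$$P\Big\{\Big|\sum_{i=j}^{j+k-1}[\psi(Y_i,\eta_i)-\bar\psi(Y_i)]\Big|>\varepsilon k,\ j+k\le\tau\Big\}\le Ce^{-ck}. \tag{4.1}$$

**Proof.** By uniform geometric ergodicity, $\tilde\psi=\sum_{i\ge0}(Q^y)^i(\psi-\bar\psi)$ is bounded and Lipschitz in $y$. It solves $\tilde\psi-Q^y\tilde\psi=\psi-\bar\psi$. After telescoping, the sum in (4.1) is a martingale with bounded differences plus $O(1+k\varrho)$. Apply Azuma's inequality. □

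Suppose in addition that $Y_{i+1}-Y_i=a[\psi(Y_i,\eta_i)+o(1)]$ for at most $a^{-2}$ steps, where $a\to0$. Apply (4.1) to all blocks of $\lceil a^{-1/2}\rceil$ steps, and use Gronwall's inequality. Outside an event of probability $O(a^\infty)$, the path follows $\dot y=\bar\psi(y)$ to any prescribed accuracy on every interval of bounded ODE time. In particular, once it is near an asymptotically stable point, it stays near that point. This applies to (1.1), with $(Y_i,\eta_i)=(X_i,\xi_i)$.

We can now verify the properties of $p$. Define $p_I$ like $p$, but with the event $\{\zeta_i\ge s,\ 1\le i\le I\}$. Each $p_I$ is continuous. The walk $\zeta_i$ has positive drift $\langle v,\mathbf n\rangle$, so (4.1) gives $p_I\to p$ uniformly on $\mathcal Y_1$. Thus $p$ is continuous.

For the stationary chain, $\zeta_i\to\infty$, so the walk attains its minimum for a last time. By stationarity, $\inf_{i\ge1}\zeta_i>0$ with positive probability. The law $P^y$ is equivalent to the stationary law, and hence $p(y)>0$.

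### 4.2. A Liapunov Function

The function $V$ need not be smooth away from the optimal escape paths. There we use a second function, which is constructed in Appendix 1.

**Lemma 4.2.** *There are a smooth function $W$ on $\mathbb R^d$, a compact set $\mathcal O\subset\Omega\cap D_1^0$, and $\varepsilon_0>0$ such that:*

(i) *$W\ge\varepsilon_0$ everywhere, $W\ge V^*+\varepsilon_0$ off $G^0$, and $V>V^*$ on $\mathcal O\setminus(G^0\cup\mathcal Y)$.*

(ii) *$V\ge W+\varepsilon_0$ on $\partial\mathcal O$. The open set $\mathcal O_-=\{x\in\mathcal O:V<W-\varepsilon_0/2\}$ contains $0$ and all $\varphi_sy$ with $y\in\mathcal Y$, $s\ge0$.*

(iii) *$H(x,W_x)\le-c$ on $D_1\setminus\mathcal O_-$.*

**Proof of Lemma 3.1.** Write $a=a_n$. Let $\psi$ be smooth near $x$, and put $e_\psi(z)=e^{\psi(x)/a}r(x,\psi_x,\xi)$. Taylor's formula and the eigenvalue equation give

$$E[e_\psi(Z_{n+1})\mid Z_n=z]\le e^{H(x,\psi_x)+Ca}e_\psi(z). \tag{4.2}$$

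Here $C$ depends on $\psi$ only through bounds on its first two derivatives.

For $K\ge1$ let $F(U)=U-K\log(1+U/(2K))$. For $U\ge0$ we have $U/2\le F(U)\le U$ and $UF''(U)\le1$, and

$$F'(U)=1-s,\qquad s=\frac K{2K+U}\le\frac12.$$

Define

$$w_n^1=e^{F(U_n)}\,r(x,F'(U_n)\nabla u_n,\xi),\qquad w_n^2=e^{W/a_n}\,r(x,W_x,\xi).$$

On $\mathcal O$, both $u_n$ and $|\nabla u_n|^2$ are comparable to $|x|^2$. The first two derivatives of $aF(U_n)$ are therefore bounded independently of $K$.

By (2.1) and (2.2), $|U_{n+1}-U_n|\le Ca^{1+\nu}U_n$. So $F'(U_n)\nabla u_n$ changes by $O(a^{1+\nu})$ from $n$ to $n+1$, and

$$F(U_{n+1})-F(U_n)=(1-s)(U_{n+1}-U_n)+O(Ka^2).$$

Strong convexity gives

$$H(x,(1-s)\nabla u_n)\le(1-s)H(x,\nabla u_n)-cs|\nabla u_n|^2.$$

Apply (4.2) with $\psi=aF(U_{n+1})$, and use (2.3). For $n$ large, depending on $K$, we obtain

$$E[w_{n+1}^1\mid Z_n=z]\le w_n^1(z)\exp\Big(Ca-ca\frac{KU_n}{2K+U_n}\Big),$$

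with $c,C$ independent of $K$. Fix $K$ so large that the exponent is at most $-2a$ when $U_n\ge2K$. Where $U_n<2K$, the function $w_n^1$ is bounded. Thus $w_n^1$ satisfies (3.2) on $\mathcal O$. By (4.2) and Lemma 4.2(iii), $E[w_{n+1}^2\mid Z_n=z]\le e^{-c}w_n^2(z)$ on $D_1\setminus\mathcal O_-$.

As in the subsolution method of [17], we take a minimum. Put $w_n=\min(w_n^1,w_n^2)$ on $\mathcal O$, and $w_n=w_n^2$ elsewhere. Note that $a\log w_n^1\to V$ and $a\log w_n^2\to W$ uniformly.

If $w_n(z)=w_n^1(z)$, then $x$ is bounded away from $\partial\mathcal O$, so $w_{n+1}\le w_{n+1}^1$ at the next state. If $w_n(z)=w_n^2(z)$, then $x\notin\mathcal O_-$. This proves (3.2). The bounds (3.1) follow from the definitions.

For (3.3), let $\mathrm{sd}(x)\ge-a$. By Lemma 4.2(i), $w_n^2\ge e^{(V^*+c)/a}$. The same bound holds for $w_n^1$ on $\mathcal O$, outside any fixed neighborhood of $\mathcal Y$. Near $\mathcal Y$, the function $u_n$ increases along outward normals. Hence $U_n(x)\ge U_n^*-C$ and $w_n^1\ge a^Ce^{U_n^*}$ there. Now use (2.5).

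For the last assertion, start at time $j$ and put $\ell=\log(1/a_j)$. By Section 4.1, with probability tending to one, the process is in a small ball about $0$ after a bounded ODE time and stays there for a further ODE time $\ell^2$. In this ball put

$$\mathcal V_k=\frac{V(X_k)}{2a_k}+\log r(X_k,V_x/2,\xi_{k-1})+C,$$

with $C$ so large that $\mathcal V_k\ge V(X_k)/(2a_k)$. Since $H(x,V_x/2)\le-cV$, (4.2) and Jensen's inequality give

$$E[\mathcal V_{k+1}\mid\mathcal F_k]\le(1-ca_k)\mathcal V_k+Ca_k.$$

At the end of the interval, the expectation of $\mathcal V_k$ over the paths that stayed in the ball is at most $Ce^{-c\ell^2}/a_j+C$. So $|X_k|^2\le Ca_k$ with probability at least $1/2$, where $C$ does not depend on the compact set of starting points. By (3.1), it only remains to enlarge $C_0$. □

### 4.3. An Approximate Density

Densities are taken with respect to $dx\,\mu(d\xi)$. For large $n$, the map $x\mapsto x+a_nb(x,\eta)$ is a diffeomorphism onto its image on a large ball containing $D_1$. One step of the process, started in $D_1$, sends a density $\rho$ to

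$$(\mathcal K_n\rho)(y,\eta)=\frac{1_{D_1}(x)}{\det(\mathrm{Id}+a_nb_x(x,\eta))}\int\rho(x,\xi)\,q(\xi,\eta)\,e^{g(x,\xi,\eta)}\mu(d\xi), \tag{4.3}$$

where $y=x+a_nb(x,\eta)$.

Let $\chi(x,\cdot)$ be the solution with zero $\pi^x$-mean of

$$(\chi-Q^x\chi)(\eta)=\int f(x,\xi,\eta)\,Q^x(\eta,d\xi)-\langle\Theta_x,b(x,\eta)\rangle-\bar f(0). \tag{4.4}$$

The right side has zero $\pi^x$-mean. So $\chi$ exists, and it is bounded and Lipschitz in $x$ on compact sets. Define

$$\rho_n^1=\frac{e^{\Theta-U_n}\,\hat r(x,\nabla u_n,\xi)\,(1+a_n\chi)}{\sqrt{(2\pi a_n)^d\det\Sigma}},\qquad \rho_n^2=e^{-W/a_n}\,\hat r(x,W_x,\xi).$$

Put $\rho_n=1_{\mathcal O}\rho_n^1+\rho_n^2$ on $D_1\times M$. Laplace's method and the definition of $w_n$ give

$$\int\rho_n\to1,\qquad \int\rho_nw_n\le Ca_n^{-d/2}. \tag{4.5}$$

**Lemma 4.3.** *For large $n$, $\mathcal K_n\rho_n\le(1+Ca_n^{1+\kappa})\rho_{n+1}$ on $D_1\times M$, and $\mathcal K_n\rho_n\ge(1-Ca_n^{1+\kappa})\rho_{n+1}$ on $\mathcal O_-\times M$.*

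**Proof.** Write $a=a_n$. Let $\Xi_n$ be $\Xi$ with $u_n$ in place of $V$. For $y$ near $\mathcal O$ and $x$ as in (4.3), the following hold with errors $O(a^{1+\kappa})$:

$$\begin{aligned}
-U_n(x)&=-U_n(y)+\langle\nabla u_n(x),b(x,\eta)\rangle+\tfrac a2\langle b,V_{xx}b\rangle,\\
(\Xi_n+\Theta)(x)&=(\Xi_n+\Theta)(y)-a\langle\Xi_x+\Theta_x,b\rangle,\\
\det(\mathrm{Id}+ab_x)^{-1}&=1-a\operatorname{tr}b_x.
\end{aligned}$$

The coefficients of $a$ can be evaluated at $y$. The measure $q(\xi,\eta)e^{\Xi_n(y,\xi,\eta)}\mu(d\xi)$ has mass $e^{H(y,\nabla u_n)}\hat r(y,\nabla u_n,\eta)$. After normalization it is within $O(a^\nu)$ of $Q^y(\eta,\cdot)$. Therefore

$$\frac{\mathcal K_n\rho_n^1}{\rho_{n+1}^1}=e^{U_{n+1}-U_n+H(y,\nabla u_n)}\Big[1+a\Big(\int f\,Q^y(\eta,d\xi)-\langle\Theta_x,b\rangle+Q^y\chi-\chi\Big)+O(a^{1+\kappa})\Big].$$

By (2.3) and (4.4), this equals $1+a\bar f(0)+O(a^{1+\kappa})$.

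The same calculation applies to a constant gain $a$ with phase $V$. In that case, one step changes the mass of $\rho^1$ in a small fixed ball about $0$ by only $O(e^{-c/a})$. Letting $a\to0$ shows that $\bar f(0)=0$.

The expansion to lowest order gives $\mathcal K_n\rho_n^2\le e^{H(y,W_x)+o(1)}\rho_{n+1}^2$. On $\mathcal O_-$, the terms involving $\rho^2$ are exponentially smaller than $\rho^1$. This proves both bounds there.

On $D_1\setminus\mathcal O_-$ we have $\mathcal K_n\rho_n^2\le e^{-c}\rho_{n+1}^2$, which proves the upper bound on the rest of $\mathcal O$. Off $\mathcal O$, the term $\mathcal K_n(1_{\mathcal O}\rho_n^1)$ vanishes except within $Ca$ of $\partial\mathcal O$. There it is $o(\rho_{n+1}^2)$, by Lemma 4.2(ii). □

### 4.4. Time Reversal

From now on $a=a_n$, $\ell=\log(1/a)$ and $m=m_n$. Let $m'$ be the largest index with $t_n-t_{m'}\ge\ell^2$. Let $\bar P$ be the law of the process started at time $m$ with density $\rho_m/\int\rho_m$.

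Put $\mathcal D=\{X_k\in D_1,\ m\le k\le m'\}$. Define two events for the path on $[m',n]$.

- $\mathcal A_I^+$: the path stays in $D_1$, $\mathrm{sd}(X_k)\le a^2$ for $n-I\le k<n$, and $\mathrm{sd}(X_n)\ge-a^2$.
- $\mathcal A^-$: $\mathrm{sd}(X_k)\le-a^2$ for $k<n$, $|X_k|\le\delta/2$ whenever $t_n-t_k>T$, and $\mathrm{sd}(X_n)>a^2$.

**Lemma 4.4.** *For a suitable $T$ and every $I\ge0$,*

$$\limsup_n\frac{\bar P(\mathcal D\cap\mathcal A_I^+)}{h_n}\le\max_{\mathcal Y}\frac{p_I}{p},\qquad \liminf_n\frac{\bar P(\mathcal D\cap\mathcal A^-)}{h_n}\ge1.$$

**Proof.** (i) Define a chain that runs backwards in time. From $(y,\eta)$ at time $k+1$ it moves to $(x,\xi)$, where $y=x+a_kb(x,\eta)$. The $\mu$-density of $\xi$ is

$$\frac{1_{D_1}(x)\,\rho_k(x,\xi)\,q(\xi,\eta)\,e^{g(x,\xi,\eta)}}{(1+Ca_k^{1+\kappa})\,\rho_{k+1}(y,\eta)\,\det(\mathrm{Id}+a_kb_x(x,\eta))}.$$

By Lemma 4.3 its mass is at most one. With the remaining probability the chain is killed. Let $\mathbb Q_z$ be its law when started at $z$ at time $n$.

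We have $\prod_{m\le k<n}(1+Ca_k^{1+\kappa})=1+O(a^\kappa\ell^5)$. Successive changes of variables therefore give, uniformly over sets $\mathcal B$ of paths in $D_1$,

$$\bar P(\mathcal B)=(1+o(1))\int\rho_n(z)\,\mathbb Q_z(\mathcal B,\text{ not killed})\,dz. \tag{4.6}$$

While the backward chain is in $\mathcal O_-$, its killing probability is $O(a^{1+\kappa})$ per step, and hence $o(1)$ in total. Its normalized noise kernel there is within $O(a^\kappa)$ of $Q^y$. Write $(Y_i,\eta_{i+1})$ for its state at time $n-i$. Then

$$Y_{i+1}=Y_i-a\,[b(Y_i,\eta_{i+1})+o(1)].$$

So, until the chain leaves $\mathcal O_-$, we can ignore the killing and apply Section 4.1 with mean dynamics $-v$.

(ii) For both events, the integral (4.6) is over $\mathrm{sd}(x)\ge-a^2$. By Lemma 4.2(i), the contribution of $\rho_n^2$ is $o(h_n)$. So is the contribution of $\rho_n^1$ outside any fixed neighborhood of $\mathcal Y$.

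Near $\mathcal Y$, write $x=y+as\,\mathbf n(y)$ with $y\in\mathcal Y_1$ and $s\ge-a$. Then $dx=a(1+O(as))\,ds\,dS(y)$. The difference $U_n(x)-U_n(y)$ is at least $cs-C$, and it tends to $\lambda(y)s$ for fixed $s$.

The normalized measures $e^{-U_n}dS$ concentrate on $\mathcal Y$, and $p$ is continuous and positive. By Fatou's lemma, with the dominating function $Ce^{-cs}$, it is thus enough to prove the following. Let $y_n\to y\in\mathcal Y$ and $s>0$. Start the backward chain from $Y_0=y_n+as\,\mathbf n(y_n)$, with the law of $\eta_1$ proportional to $\rho_n^1(Y_0,\cdot)\mu$. Then

$$\begin{aligned}
\limsup\mathbb Q(\mathcal D\cap\mathcal A_I^+,\text{ not killed})&\le P^y\{\zeta_i\ge s,\ 1\le i\le I\},\\
\liminf\mathbb Q(\mathcal D\cap\mathcal A^-,\text{ not killed})&\ge P^y\{\zeta_i>s,\ i\ge1\}.
\end{aligned} \tag{4.7}$$

(iii) For fixed $I$, the law of $(\eta_1,\dots,\eta_I)$ converges in total variation to its law under $P^y$. Also,

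$$\mathrm{sd}(Y_i)=a(s-\zeta_i+o(1)),\qquad i\le I.$$

This proves the first inequality in (4.7). It also handles the first $I$ steps in the second. We divide the remaining steps into three ranges.

First let $I<i\le\tau_0/a$, where $\tau_0>0$ is small. Sum (4.1) over the lengths $k>I$. Outside an event of probability $Ce^{-cI}$, the ratios $(Y_0-Y_i)/(ia)$ are all within a prescribed small distance of $v(y)$. If $I$ is large, it follows that

$$\mathrm{sd}(Y_i)\le as-\tfrac12ia\langle v(y),\mathbf n(y)\rangle\le-a.$$

Next, between ODE times $\tau_0/2$ and $T$, the chain follows $\varphi_ty$ with probability tending to one. This arc is a compact subset of $G^0\cap\mathcal O_-$.

Finally, choose $T$ so that $\varphi_T\mathcal Y$ lies in a sufficiently small neighborhood of $0$. By stability and Section 4.1, with probability tending to one the chain then stays in $B_{\delta/2}\cap\mathcal O_-$ until it reaches time $m$.

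Let $n\to\infty$ and then $I\to\infty$ to obtain the second inequality in (4.7). □

### 4.5. General Initial Laws

Call two states *close* if their noise components agree and $|x-x'|\le\exp(-\ell^{5/2})$. The next lemma is proved in Appendix 2.

**Lemma 4.5.** *Take two laws on $D_1\times M$ at time $m$, each with $Ew_m\le a^{-C}$. The corresponding processes can be coupled so that, outside an event of probability $O(a^\infty)$, both stay in $B_\delta$ on $[m,m']$ and they are close at time $m'$. The bound is uniform in the two laws.*

**Proof of Lemma 3.2.** By (4.5), Lemma 4.5 applies to the given process and the process with law $\bar P$. Let $\mathcal S$ be the event that the coupling succeeds, and put

$$\mathcal A=\{X_k\in D_k\text{ for }m'\le k<n,\ X_n\notin G\}.$$

Write $P_z$ for the law of the process started from $z$ at time $m'$. The events $\mathcal A,\mathcal A^-,\mathcal A_I^+$ are all contained in $\mathcal A_0^+$. By (3.2) and (3.3),

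$$P_z(\mathcal A_0^+)\le a^{-C}h_n\big[e^{-\ell^2}w_{m'}(z)+C_0\big].$$

For either process, $E[w_{m'};\mathcal D]\le a^{-C}$. The contribution of $\mathcal D\setminus\mathcal S$ to the probability of any of these events is therefore at most

$$a^{-C}h_n\big[e^{-\ell^2}a^{-C}+O(a^\infty)\big]=o(h_n).$$

Now let $z,z'$ be close, and drive (1.1) from both states with the same noise sequence. If either path stays in $D$ before time $n$, then the two paths differ by at most $\exp(C\ell^2-\ell^{5/2})\le a^3$ on $[m',n]$. Since $g$ is Lipschitz in $x$, the two densities of this noise sequence have ratio $1+O(a^2\ell^2)$. Consequently

$$(1-o(1))P_{z'}(\mathcal A^-)\le P_z(\mathcal A)\le(1+o(1))P_{z'}(\mathcal A_I^+).$$

The left inequality holds under the hypothesis of (iii). The right one holds under the hypothesis of (ii), and it always holds for $I=0$.

On $\mathcal S$, the constraints $X_k\in D_k$ for $m\le k\le m'$ hold automatically. Integrate over $\mathcal S$, apply Lemma 4.4, and recall that $p_I\to p$ uniformly. □

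## 5. SPECIAL GAIN SEQUENCES

The integral in (2.4) can be evaluated under the following condition.

**A5.1.** *$\mathcal Y=\{y^*\}$, and the Hessian $\mathcal H$ of $V|_{\partial G}$ at $y^*$ is positive definite.*

Put $\mathcal C=p(y^*)(2\pi\det\Sigma\det\mathcal H)^{-1/2}$, with $\det\mathcal H=1$ if $d=1$. Laplace's method and (2.2) give

$$h_n\sim\mathcal C\,a_n^{1/2}e^{-U_n^*}. \tag{5.1}$$

### 5.1. Polynomial Gains

**Theorem 5.1.** *Assume A2.1 to A2.3 and A5.1. Let $a_n=a_1n^{-\gamma}$ with $0<\gamma<1$, and put $J=\lfloor\gamma/(1-\gamma)\rfloor$. There are constants $c_j$ such that*

$$R_N\sim\frac{\mathcal C\,a_1^{3/2}}{\gamma V^*}\,N^{1-3\gamma/2}\exp\Big(-\sum_{j=0}^Jc_jN^{\gamma-j(1-\gamma)}\Big).$$

*Here $c_0=V^*/a_1$ and, when $\gamma\ge1/2$,*

$$c_1=-\frac{\gamma}{a_1^2}\int_0^\infty V(\varphi_sy^*)\,ds<0.$$

**Proof.** Put $\epsilon_n=1/(na_n)$ and $\gamma_j=\gamma-j(1-\gamma)$. We seek a phase $u_n=\sum_{j=0}^J\epsilon_n^jV_j$ with $V_0=V$. For such a phase,

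$$U_{n+1}-U_n=\sum_{j=0}^J\gamma_j\epsilon_n^{j+1}V_j+O(\epsilon_n/n).$$

Setting the coefficient of $\epsilon_n^j$ in (2.3) equal to zero gives $\langle v,\nabla V_j\rangle=-f_j$. Here $f_j$ is $\gamma_{j-1}V_{j-1}$ plus a polynomial in $\nabla V_1,\dots,\nabla V_{j-1}$ with smooth coefficients and no terms of degree less than two.

By induction, $V_j=-\int_0^\infty f_j(\varphi_sx)\,ds$ is a smooth solution that vanishes to second order at $0$. Since $\epsilon_n^{J+1}=O(a_n^{1+\kappa})$ for some $\kappa>0$, this phase is admissible.

By A5.1 and the implicit function theorem, $\min_{\mathcal Y_1}\sum\epsilon^jV_j$ is smooth in $\epsilon$ near zero. Its value at zero is $V^*$, and its derivative there is $V_1(y^*)$ if $J\ge1$. Taylor's formula gives $U_n^*=\sum_jc_jn^{\gamma_j}+o(1)$, with the stated $c_0$ and $c_1$.

The derivative of this sum in $n$ is asymptotic to $\gamma c_0n^{\gamma-1}$. Comparing (5.1) with an integral gives $R_N\sim h_N/(\gamma c_0N^{\gamma-1})$. □

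Thus using $V$ in place of $u_n$ is correct for $\gamma<1/2$. It underestimates the probability (3.4) by the factor $e^{-c_1}>1$ at $\gamma=1/2$, and by an unbounded factor for $\gamma>1/2$.

### 5.2. Critical Logarithmic Gains

Let

$$a_n=\frac{V^*}{\log n+\beta\log\log n}$$

for large $n$. Condition (1.2) fails, and estimates on the logarithmic scale do not distinguish between the values of $\beta$.

Here we can take $u_n=V$. Under A5.1, (5.1) gives $h_n\sim\mathcal C\sqrt{V^*}\,n^{-1}(\log n)^{-\beta-1/2}$. By Theorem 3.1, recurrent paths eventually stay in $G$ if and only if $\beta>1/2$. In that case

$$R_N\sim\frac{\mathcal C\sqrt{V^*}}{\beta-1/2}\,(\log N)^{1/2-\beta}.$$

If instead $G$ is a small sublevel set of $V$, then $\mathcal Y=\partial G$. By (2.4), the condition becomes $\beta>d/2$. The threshold therefore depends on the shape of $G$ as well as on $V^*$.

## 6. APPENDIX 1. SMOOTHNESS OF V: PROOFS OF LEMMAS 2.1 AND 4.2

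The local argument in (i) follows Day and Darden [18]. The smoothing in (vi) is standard in weak KAM theory [19].

We also use the following result of Li and Nirenberg [20]. Take a complete smooth Finsler metric and a domain with $C^\infty$ boundary. A cut point is a point beyond which a shortest geodesic from the boundary ceases to be shortest. *The cut points form a closed set, and the distance from the boundary is $C^\infty$ in the domain off that set.* Since shortest paths have no corners, a point interior to a shortest path is not a cut point.

For $x\in G_1$, strict convexity gives

$$H(x,\alpha)=0,\ \alpha\ne0\quad\Longrightarrow\quad\langle\alpha,\bar b(x)\rangle<0<\langle\alpha,H_\alpha(x,\alpha)\rangle. \tag{6.1}$$

(i) *Near the stable point.* At $(0,0)$, the Hamiltonian system of $H$ has the linearization

$$\dot x=Ax+H_{\alpha\alpha}(0,0)\alpha,\qquad\dot\alpha=-A'\alpha.$$

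This is hyperbolic, with unstable subspace $x=\Sigma\alpha$. The local unstable manifold is smooth, Lagrangian, and contained in $\{H=0\}$. It is therefore the graph of $\nabla V_0$, for a smooth $V_0$ with $V_0(0)=0$ and Hessian $\Sigma^{-1}$ at $0$.

We have $\sigma(x,\beta)\ge\langle\nabla V_0,\beta\rangle$, with equality for $\beta=H_\alpha(x,\nabla V_0)$. Hence $V=V_0$ near $0$. The linearization of $-v$ at $0$ is the stable matrix $\Sigma A'\Sigma^{-1}$.

Fix a small sublevel set $S=\{V_0\le s_0\}\subset G^0$, interior to the region where $V=V_0$. By (6.1), $S$ is positively invariant for the mean ODE.

(ii) *A Finsler metric.* Choose a smooth function on $\Lambda$ that is positive off $0$ and equals $-\langle V_x,\bar b\rangle$ on $S$. Let $\Phi(x)$ be its integral along the forward orbit of the mean ODE from $x$. Then $\Phi$ is smooth, $\Phi=V$ on $S$, and $\langle\Phi_x,\bar b\rangle<0$ off $0$.

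On any given compact subset of $\Lambda$, a sufficiently small positive multiple $\Psi$ of $\Phi$ satisfies

$$H(x,\Psi_x)<0\quad\text{for }x\ne0. \tag{6.2}$$

This follows from strict convexity on $S$, and from compactness elsewhere. Choose $\Psi$ for the closure of $G_1$, and cut it off farther out so that it has compact support.

For $x\in G_1\setminus\{0\}$, the set $\{H(x,\cdot)\le0\}$ is a smooth strongly convex body with $\Psi_x$ in its interior. So $\sigma(x,\beta)-\langle\Psi_x,\beta\rangle$ is a smooth Finsler metric there.

Let $G_2\subset G_1$ be a compact neighborhood of $G$. Use a partition of unity to combine the square of this metric with a large multiple of $|\beta|^2$. This gives a complete metric $\|\beta\|_x$ on $\mathbb R^d$, unchanged near $G_2\setminus S^0$, for which

$$\tilde\sigma(x,\beta):=\|\beta\|_x+\langle\Psi_x,\beta\rangle\ge0.$$

Put $\tilde V=V$ on $S$. Off $S$, let $\tilde V(x)$ be $s_0$ plus the least $\tilde\sigma$-cost from $\partial S$ to $x$. Since $\Psi$ is constant on $\partial S$, the function $\tilde V-\Psi$ is a constant plus the Finsler distance from $S$. In particular, $\tilde V$ is continuous and minimizing paths exist.

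The costs $\sigma$ and $\tilde\sigma$ agree in $G\setminus S^0$. So $\min_{\partial G}\tilde V=V^*\in(s_0,\infty)$, and $\tilde V\ge V^*$ off $G^0$. Let $\tilde{\mathcal Y}$ be the set of minimizers of $\tilde V$ on $\partial G$.

(iii) *The mean field points inward on $\tilde{\mathcal Y}$.* Take a minimizing geodesic to $y\in\tilde{\mathcal Y}$. Let $y_1$ be its first point on $\partial G$, and let $\beta$ be its velocity there. Then $y_1\in\tilde{\mathcal Y}$.

Put $\alpha=\sigma_\beta(y_1,\beta)$. Then $H(y_1,\alpha)=0$, and $\beta$ is a positive multiple of $H_\alpha(y_1,\alpha)$. The first variation formula gives

$$\tilde V(x)\le V^*+\langle\alpha,x-y_1\rangle+o(|x-y_1|).$$

Since $\tilde V\ge V^*$ outside $G$, $\alpha$ is a nonnegative multiple of $\mathbf n(y_1)$.

Suppose that $\alpha=0$. Then the geodesic is tangent to $\bar b(y_1)$. Orbits of the mean ODE have zero cost, and so are geodesics in the unchanged region. By uniqueness of geodesics, ours would be such an orbit from $S$ to $y_1$. This contradicts the invariance of $S$.

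Thus $\alpha\ne0$. By (6.1), the cost increases strictly just after $y_1$, so $y=y_1$. Also by (6.1), $\langle\bar b(y),\mathbf n(y)\rangle<0$.

(iv) *Minimizing paths extend past the boundary.* For $y\in\partial G$ near $\tilde{\mathcal Y}$, the equation $H(y,\lambda\mathbf n(y))=0$ has a unique positive root. By (6.1), this root is smooth in $y$ and gives noncharacteristic Cauchy data.

The method of characteristics gives a smooth $\psi$ on a neighborhood $\mathcal U\subset G_2\setminus S$ of $\tilde{\mathcal Y}$. It satisfies $H(x,\psi_x)=0$ and $|\psi_x|\ge c$, with $\psi=V^*$ on $\partial G$ and $\psi>V^*$ outside $G$. Since $H(x,\psi_x/2)\le-c$,

$$\sigma(x,\beta)\ge\tfrac12\langle\psi_x,\beta\rangle+c|\beta|\quad\text{on }\mathcal U. \tag{6.3}$$

Let $x\notin G$ satisfy $\tilde V(x)\le V^*+\varepsilon$, with $\varepsilon$ small. The last point on $\partial G$ of a minimizing path to $x$ is near $\tilde{\mathcal Y}$, and the rest of the path costs at most $\varepsilon$. By (6.3), the rest has length at most $\varepsilon/c$ while it is in $\mathcal U$. So it never leaves $\mathcal U$.

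Since $\sigma\ge\langle\psi_x,\cdot\rangle$, we get $\tilde V(x)\ge\psi(x)>V^*$. Along a characteristic, the cost equals the increment of $\psi$. Hence a minimizing path to $y\in\tilde{\mathcal Y}$ remains minimizing when it is continued for a short time along the characteristic from $y$.

We have also shown that $V^{**}:=\min_{\partial G_2}\tilde V>V^*$. A path from $0$ that costs less than $V^{**}$ stays in $G_2$, for either cost. So $V=\tilde V$ wherever either is less than $V^{**}$, and $\mathcal Y=\tilde{\mathcal Y}$.

(v) *Proof of Lemma 2.1.* Let $\Omega$ be the set $\{\tilde V<V^{**}\}$ with the cut points of the exterior of $S$ removed. It is open and contains $S$. By (iv), it contains $\mathcal Y$. The function $V$ is smooth on $\Omega$.

On $\Omega\setminus S$, the eikonal equation for the distance reads $H(x,V_x)=0$. The minimizing geodesics there are integral curves of the nonvanishing field $v$, up to parametrization. So $\varphi_s$ preserves $\Omega$ and carries each point into $S$, and then to $0$. The exponential decay of all derivatives follows from the stable linearization in (i), by induction on the variational equations.

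The pair $(x,V_x)$ follows the Hamiltonian flow, for which $\{\alpha=0\}$ is invariant. Since $V_x\ne0$ on $S\setminus\{0\}$, it is nonzero on $\Omega\setminus\{0\}$. By (6.1), $V$ decreases strictly along $\varphi_s$ off $0$. Together with (iii) and the inclusion $\{V<V^*\}\subset G^0$, this gives the remaining assertions. □

(vi) *Proof of Lemma 4.2.* Let $V^\partial(x)$ be the infimum of the costs from $x$ to the complement of $G^0$. This function is Lipschitz, because $\sigma\le C|\beta|$ on $G$. It is at most $V^\partial(0)=V^*$, because following the mean ODE costs nothing.

Put $W_0=V^*-V^\partial\ge0$. At points of differentiability in $G^0\setminus\{0\}$, the triangle inequality for costs gives $\langle\nabla W_0,\beta\rangle\le\sigma(x,\beta)$ for all $\beta$. Outside $G$, $W_0$ is constant. Hence $H(x,\nabla W_0)\le0$ almost everywhere.

The continuous function $\Delta=\tilde V-W_0$ is nonnegative. By (iv), its zero set $\Gamma$ lies in $G$. The set $\Gamma$ contains $0$ and all $\varphi_sy$ with $y\in\mathcal Y$.

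We claim that $\Gamma\subset\Omega$. For $x\in\Gamma\setminus S$,

$$V^\partial(x)<V^*-s_0\le\min_SV^\partial.$$

So nearly optimal paths from $x$ to $\partial G$ avoid $S$, and there is a geodesic from $x$ to $\partial G$ with $\tilde\sigma$-cost at most $V^\partial(x)$. Appending it to a minimizing path to $x$ gives a minimizing path to a point of $\mathcal Y$. By (iv), $x$ is interior to a shortest path. This proves the claim.

Choose $\varepsilon_0$ so small that $\mathcal O=\{\Delta\le5\varepsilon_0\}$ is a compact subset of $\Omega\cap D_1^0$. Take a compactly supported $\Psi$ that satisfies (6.2) on a neighborhood of $D_1$. Let $W$ be a mollification of

$$(1-s)W_0+s\Psi+3\varepsilon_0.$$

Choose first $s>0$ and then the mollification radius small. Then $|W-W_0-3\varepsilon_0|\le\varepsilon_0$ everywhere. By convexity, (6.2) and Jensen's inequality, $H(x,W_x)\le-c$ on the compact set $D_1\cap\{\Delta\ge\varepsilon_0\}$, which does not contain $0$.

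On $\mathcal O$ we have $\Delta-4\varepsilon_0\le V-W\le\Delta-2\varepsilon_0$. Thus $V\ge W+\varepsilon_0$ on $\partial\mathcal O$, and $\mathcal O_-\supset\{\Delta<\varepsilon_0\}$. This gives parts (ii) and (iii) of the lemma. Part (i) follows from $W\ge W_0+2\varepsilon_0$ and step (iv). □

## 7. APPENDIX 2. PROOF OF LEMMA 4.5

The argument is an asymptotic coupling in the sense of [21]. The two processes are driven by the same noise, at the price of a change of measure.

Set $w_k=0$ after the step at which a process first leaves $D_1$. By (3.2), $Ew_k\le a^{-C}$ on $[m,m']$. By (3.1), both processes stay in $\{|x|\le a^{1/3}\}$ outside an event of probability $O(a^\infty)$. Divide $[m,m']$ into at least $c\ell^2$ blocks, each of ODE length between $\ell^3$ and $2\ell^3$.

(i) *Contraction.* Start at a time $j$ within a bounded number of steps of the beginning of a block. Take states $(x,\xi)$ and $(x',\xi)$ with $|x|,|x'|\le2a^{1/3}$. Let $\mathbb P,\mathbb P'$ be the corresponding laws of the noise sequence on the rest of the block. Let $x_k,x_k'$ be the solutions of (1.1) driven by one common sequence.

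By (3.1) and (3.2), $|x_k|\le a^{1/4}$ throughout the block, except with $\mathbb P$-probability $O(a^\infty)$. Cut the block into intervals of a small fixed ODE length $\tau_0$. By Lemma 4.1, outside a further event of probability $O(a^\infty)$,

$$\Big|\sum a_kb_x(x_k,\xi_k)-\tau_0A_0\Big|\le\tau_0^2$$

on each complete interval.

As long as $|x_k-x_k'|=O(a^{1/3})$, each such interval multiplies the difference by a matrix $\mathrm{Id}+\tau_0A_0+O(\tau_0^2)$. By A2.2, this is a strict contraction in a suitable norm when $\tau_0$ is small. Thus, with $\mathbb P$-probability $1-O(a^\infty)$,

$$|x_k|\le a^{1/4},\qquad|x_k-x_k'|\le Ce^{-c(t_k-t_j)}|x-x'| \tag{7.1}$$

throughout the block. In that case the final states are close.

(ii) *Change of measure.* Let $\Upsilon$ be the sum over the block of

$$g(x_k',\xi_{k-1},\xi_k)-g(x_k,\xi_{k-1},\xi_k),$$

stopped at the first failure of (7.1). Each term is $O(|x_k-x_k'|)$. Its exponential has conditional $\mathbb P$-mean one, so its own conditional mean is $O(|x_k-x_k'|^2)$.

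Put $s=|x-x'|/\sqrt a$. By (7.1), $\sum|x_k-x_k'|^2\le Cs^2$ up to the stopping time. Hence $\mathbb E|\Upsilon|\le C(s+s^2)$.

Where (7.1) holds throughout the block, $d\mathbb P'/d\mathbb P=e^\Upsilon$. A maximal coupling of $\mathbb P$ and $\mathbb P'$ therefore gives close final states with probability at least

$$\mathbb Ee^{-|\Upsilon|}-O(a^\infty)\ge e^{-C(s+s^2)}-O(a^\infty). \tag{7.2}$$

(iii) *Repeated trials.* At the start of a block, suppose that both processes are in $\{|x|\le a^{1/3}\}$ and that neither has left $D_1$.

If the states are close, use the coupling in (ii). They are then close at the end of the block with probability $1-O(a^\infty)$.

If they are not close but $w+w'\le4C_0$, then $|x|,|x'|\le C\sqrt a$ by (3.1). By A2.1, after a fixed number of steps both noise laws dominate $c\mu$. Couple these steps so that the last noise values agree with probability at least $c$. If they agree, use (ii), with $s\le C$. By (7.2), the block ends in close states with probability bounded away from zero.

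In all other cases run the processes independently. Each process has its correct law, conditionally on the joint past at the start of each block.

Let $\mathcal E_i$ be the event that the states are not close at the end of block $i$. By (3.2), at the end of block $i+1$,

$$E[w+w';\mathcal E_i]\le e^{-\ell^3}a^{-C}+2C_0P(\mathcal E_i).$$

So $w+w'\le4C_0$ at that time on a part of $\mathcal E_i$ of probability at least $P(\mathcal E_i)/2-O(a^\infty)$. It follows that

$$P(\mathcal E_i\setminus\mathcal E_{i+2})\ge cP(\mathcal E_i)-O(a^\infty),\qquad P(\mathcal E_{i+2}\setminus\mathcal E_i)=O(a^\infty).$$

Therefore $P(\mathcal E_{i+2})\le(1-c)P(\mathcal E_i)+O(a^\infty)$. Iterating over at least $c\ell^2$ blocks shows that the states at time $m'$ are close except with probability $O(a^\infty)$. □
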